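# Limits of Global Identification from Integrated Hawkes Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated covariance of a partially observed linear Hawkes process is parametrized like the covariance of a linear structural equation model, but with nonnegative and stable parameters. Mogensen (2022) observed that these restrictions yield stronger identification results. We determine how far this can be taken when all normalized effects are to be identified globally from the integrated covariance. For acyclic latent projections, we give a complete graphical criterion and show that deciding it is coNP-complete. A directed cycle of length $n\geq 3$ with confounding between all nonadjacent nodes is identifiable exactly when $n$ is odd or $n=4$. Our main result is that the problem is complete for the universal theory of the reals, already for graphs with a single directed cycle. Hence no efficiently checkable family of graphical obstructions describes it, unless $\mathrm{NP}=\exists\mathbb R$. Without the restrictions on the parameters, the same problem is solvable in polynomial time.

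**Keywords:** causal identification, linear Hawkes processes, integrated covariance, computational complexity

## 1. Introduction

A basic question in causal inference is whether a graph and an observed statistic together determine the causal parameters. For the covariance of a linear structural equation model (linear SEM), Drton et al. (2011) settled the global version of this question. The parametrization is injective if and only if the graph is acyclic and no set of at least two nodes is both connected by bidirected edges and spanned by a directed tree converging to one node. This can be checked in polynomial time.

Mogensen (2022) showed that the integrated covariance of a partially observed linear Hawkes process satisfies the equations of a linear SEM with a smaller parameter space. He pointed out that more can therefore be identified, and his Proposition 9 proves this for unconfounded directed cycles. Later work on Hawkes processes with hidden causes uses instrumental processes (Mogensen, 2023), rank constraints on lagged covariances (Jin and Huang, 2026), or third-order cumulants (Jung and Lee, 2026). Boushehrian et al. (2026) characterize global identifiability of fully observed cyclic SEMs with non-Gaussian noise. To our knowledge, no counterpart of the theorem of Drton et al. (2011) is available for the Hawkes parameter space.

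In this paper, we find such a counterpart for acyclic graphs and show that it is coNP-complete to decide (Theorems 5 and 7). We also determine when the result on cycles survives confounding (Proposition 8). We then show that a general counterpart cannot be expected. Every system of integer polynomial equations can be turned into a graph with one directed cycle which is identifiable exactly when the system has no real solution (Theorem 11).

The closest lower bound we know is that of Dörfler et al. (2024). They prove that uniqueness of the parameters of a linear SEM is $\forall\mathbb R$-hard when a numerical covariance matrix is part of the input, and they encode the equations in that matrix. Our input is the graph alone, and no parameters are fixed or tied to one another.

The proofs of the more computational statements are collected in Appendix A.

## 2. Hawkes Processes

Let $V=O\,\dot\cup\,U$ index the observed and unobserved coordinates of a point process. It is a *linear Hawkes process* if its intensities have the form

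$$\lambda^v_t=\mu_v+\sum_{u\in V}\int_{-\infty}^t\phi_{vu}(t-s)\,dN^u_s$$

with $\mu_v\geq0$ and $\phi_{vu}\geq0$. Put $\Phi_{vu}=\int\phi_{vu}$. We assume that the spectral radius satisfies $\rho(\Phi)<1$, that the process is stationary, and that the mean intensities $(I-\Phi)^{-1}\mu$ are positive. Let $\Lambda$ be the diagonal matrix of mean intensities. Inequalities between vectors or matrices are entrywise.

**Integrated Covariance** The integrated covariance of the full process equals $(I-\Phi)^{-1}\Lambda(I-\Phi)^{-T}$ (Jovanović et al., 2015). We write $\Sigma$ for its $O\times O$ block. With $H=\Phi_{OU}(I-\Phi_{UU})^{-1}$, let $\Xi=\Phi_{OO}+H\Phi_{UO}$ and $D=\operatorname{diag}(1-\Xi_{vv})$. Define

$$\Gamma=I-D^{-1}(I-\Xi),\qquad \Omega=D^{-1}(\Lambda_{OO}+H\Lambda_{UU}H^T)D^{-1}.\tag{1}$$

The entries of $\Gamma$ are the *normalized effects*.

### 2.1. Graphical Representation

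The causal graph has an edge $u\to v$ when $\Phi_{vu}>0$. Its *latent projection* is a directed mixed graph (DMG) on $O$. It contains $u\to v$ if there is a directed walk from $u$ to $v$ whose interior nodes are unobserved. It contains $u\leftrightarrow v$ if some unobserved node has such walks to both $u$ and $v$, and we then call $u$ and $v$ *siblings*. Loops are deleted throughout. A DMG is *simple* if any two nodes are joined by at most one edge.

For a DMG $\mathcal G$, let $\mathbb H(\mathcal G)$ be the class of Hawkes processes, with any finite $U$, whose latent projection is a subgraph of $\mathcal G$. Let $\mathbb P(\mathcal G)$ be the set of pairs $(\Gamma,\Omega)$ of nonnegative matrices such that

- $\rho(\Gamma)<1$, and $\Gamma_{vu}=0$ unless $u\to v$;
- $\Omega$ is positive definite, and $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$.

Mogensen (2022, Theorem 4 and Corollary 6) shows that for every process in $\mathbb H(\mathcal G)$, the pair (1) lies in $\mathbb P(\mathcal G)$ and

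$$\Sigma=(I-\Gamma)^{-1}\Omega(I-\Gamma)^{-T}.\tag{2}$$

### 2.2. Identification

**Definition 1 (Identifiability)** *A DMG $\mathcal G$ is* identifiable *if any two processes in $\mathbb H(\mathcal G)$ with the same $\Sigma$ have the same $\Gamma$.*

One could instead require that (2) have at most one solution in $\mathbb P(\mathcal G)$ for every $\Sigma$. Whenever we prove identifiability, we prove this stronger property. Our results therefore hold for both notions.

To disprove identifiability, we need solutions that come from Hawkes processes. Call $\Omega$ *realizable* if $\Omega=\Delta+AA^T$ for a positive diagonal matrix $\Delta$ and a matrix $A\geq0$. The matrix in (1) is realizable.

For a symmetric matrix $M$, let $\overline M$ have the same diagonal as $M$ and off-diagonal entries $-|M_{uv}|$. Call $M$ *dominant* if $\overline M$ is positive definite. This condition is open and is preserved by positive diagonal rescaling. A positive definite matrix whose off-diagonal support is a tree is dominant, since $\overline M$ then arises from $M$ by changing the signs of some rows and the corresponding columns. Part (i) of the next lemma is a classical fact about completely positive matrices (Drew et al., 1994).

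**Lemma 2** *(i) A nonnegative dominant matrix is realizable.*

*(ii) Let $(\Gamma,\Omega),(\Gamma',\Omega')\in\mathbb P(\mathcal G)$ solve (2) for the same $\Sigma$, with $\Omega$ and $\Omega'$ realizable. Then they are the pairs (1) of two processes in $\mathbb H(\mathcal G)$ with equal observed mean intensities. The edges of the two latent projections correspond exactly to the nonzero off-diagonal parameters.*

**Proof** (i) The matrix $\overline\Omega$ is a nonsingular M-matrix, so $\overline\Omega x>0$ for some $x>0$ (Berman and Plemmons, 1979, Chapter 6, Theorem 2.3). Take $\Delta_{uu}=(\overline\Omega x)_u/x_u$. For each pair $\{u,v\}$, give $A$ the column $\sqrt{\Omega_{uv}x_ux_v}\,(e_u/x_u+e_v/x_v)$.

(ii) Let $x=\Sigma\mathbf 1>0$. Then $(I-\Gamma)x=\Omega(I-\Gamma)^{-T}\mathbf 1>0$. For small $\delta>0$, we have $\Omega-\delta\operatorname{diag}(x)=BB^T$ with $B\geq0$. Introduce one unobserved process for each column of $B$, with no parents and with rate $\tau^2$. Put

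$$\Phi_{OO}=\Gamma,\qquad\Phi_{OU}=B/\tau,\qquad\mu_O=\delta(I-\Gamma)x-\tau B\mathbf 1,$$

and $\phi_{vu}(t)=\Phi_{vu}e^{-t}$ for $t>0$. For small $\tau>0$ we have $\mu_O>0$. The observed mean intensity is $\delta x$, and (1) returns $(\Gamma,\Omega)$. Repeat this for $(\Gamma',\Omega')$ with the same $\delta$. ∎

Thus $\mathcal G$ is identifiable if and only if (2) always has at most one solution in $\mathbb P(\mathcal G)$ with $\Omega$ realizable. The lemma also shows that adding the observed mean intensities to $\Sigma$ would not change Definition 1.

### 2.3. Comparing Two Solutions

Let $(\Gamma,\Omega),(\Gamma',\Omega')\in\mathbb P(\mathcal G)$ solve (2) for the same $\Sigma$. Choose a basis $(X_v)_{v\in O}$ of a Euclidean space with Gram matrix $\Sigma$, and put

$$\varepsilon_v=X_v-\sum_u\Gamma_{vu}X_u,\qquad\varepsilon'_v=X_v-\sum_u\Gamma'_{vu}X_u,\qquad\zeta_v=\varepsilon'_v-\varepsilon_v.$$

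The bases $\varepsilon$ and $\varepsilon'$ have Gram matrices $\Omega$ and $\Omega'$. We say that $v$ *moves* if $\zeta_v\neq0$, and that it is *fixed* otherwise. The solutions differ exactly when some node moves. Let $R=(I-\Gamma)^{-1}=\sum_{j\geq0}\Gamma^j$, and define $R'$ likewise.

**Lemma 3** *For all $u,w$, we have $\langle X_u,\varepsilon_w\rangle\geq0$. The inequality is strict if $R_{uw}>0$, and in particular if $u=w$. If $v\neq w$ are not siblings, then*

$$\langle\zeta_v,\varepsilon_w\rangle=-\langle\zeta_w,\varepsilon'_v\rangle.\tag{3}$$

*The same statements hold with the solutions interchanged.*

**Proof** We have $\langle X_u,\varepsilon_w\rangle=(R\Omega)_{uw}\geq R_{uw}\Omega_{ww}$. Both sides of (3) equal $\langle\varepsilon'_v,\varepsilon_w\rangle$. ∎

## 3. Acyclic Graphs

The obstruction of Drton et al. (2011) is the rooted C-tree of Shpitser and Pearl (2006). Nonnegativity replaces it by a two-colored version.

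**Definition 4 (Split tree)** *A* split tree *with root $v$ consists of disjoint sets $P,N\subseteq O\setminus\{v\}$, not both empty, such that*

1. *every node in $P$ has a child in $P\cup\{v\}$, and every node in $N$ has a child in $N\cup\{v\}$;*
2. *the set $P\cup N\cup\{v\}$ is connected by those bidirected edges that join two different sets among $P$, $N$, and $\{v\}$.*

**Theorem 5** *For an acyclic DMG $\mathcal G$, the following are equivalent: (a) $\mathcal G$ has no split tree; (b) Equation (2) has at most one solution in $\mathbb P(\mathcal G)$ for every $\Sigma$; (c) $\mathcal G$ is identifiable.*

The proof refines the rank condition and the Laplacian construction of Drton et al. (2011, Lemmas 2 and 5) by keeping track of signs.

**Proof** Clearly (b) implies (c).

Suppose that (b) fails. Choose a moving node $v$ whose proper ancestors are fixed, and write $\zeta_v=\sum_uf_uX_u=\sum_uy_u\varepsilon_u$. Then $f=(I-\Gamma)^Ty$ is supported on the parents of $v$, and $y\neq0$ is supported on the proper ancestors of $v$. Let $P=\{u:y_u>0\}$ and $N=\{u:y_u<0\}$. If $u$ is not a parent of $v$, then $y_u=\sum_w\Gamma_{wu}y_w$. This gives condition 1.

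If condition 2 fails, the graph described there has a component $J$ not containing $v$. The nodes in $J$ are fixed and are not siblings of $v$, so (3) gives $(\Omega y)_u=0$ for $u\in J$. Hence

$$0=y_J^T\Omega_{JJ}y_J+\sum_{u\in J,\ w\notin J}y_u\Omega_{uw}y_w.$$

The first term is positive. Every other term is nonnegative, because a sibling of $u\in J$ with the opposite sign also lies in $J$. This contradiction shows that (a) fails.

Finally, suppose that $(v,P,N)$ is a split tree, and let $y=\mathbf 1_P-\mathbf 1_N$. For $u\in P\cup N$, put $\Gamma_{vu}=1$ if $u$ is a parent of $v$. Otherwise, put $\Gamma_{wu}=1$ for one child $w$ in the same class as $u$. All other entries are zero. Then $f=(I-\Gamma)^Ty$ is nonzero and supported on the parents of $v$ in $P\cup N$.

Let $S$ be the set of siblings of $v$ in $P\cup N$. For $u,w\in P\cup N$, put $\Omega_{uw}=1$ if they are siblings in different classes. Let $\Omega_{uu}$ be the number of such siblings of $u$, plus one if $u\in S$. Negating the off-diagonal entries of this block gives a graph Laplacian plus $\operatorname{diag}(\mathbf 1_S)$. Every component of that graph meets $S$, so the block is dominant. Give the remaining nodes diagonal entry one, put $\Omega_{vu}=\tau$ for $u\in S$, and set all other entries to zero. For small $\tau>0$, the matrix $\Omega$ is dominant. Moreover, $(\Omega y)_u=0$ for $u\notin S\cup\{v\}$.

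Now subtract $\delta f^T$ from row $v$ of $\Gamma$, keeping $\Sigma$ fixed. This replaces $\varepsilon_v$ by $\varepsilon_v+\delta\sum_uy_u\varepsilon_u$. It changes only $\Omega_{vv}$ and the entries between $v$ and $S$. For small $\delta>0$ we obtain a second solution in $\mathbb P(\mathcal G)$ with a dominant matrix. By Lemma 2, (c) fails. ∎

**Example 6** *If the root of a split tree has only one parent, then one of the classes is empty, so that parent is also a sibling of the root. Hence every simple acyclic DMG in which each node has at most one parent is identifiable. One such graph is $1\to2\to3\to4$ with $1\leftrightarrow3$, $1\leftrightarrow4$, and $2\leftrightarrow4$. It is not globally identifiable as a linear SEM.*

**Theorem 7** *Deciding identifiability of acyclic DMGs is coNP-complete, even for simple graphs.*

**Proof** A split tree can be verified in polynomial time. For hardness, take a formula in conjunctive normal form. Introduce nodes $v,s,t$, a node $c_j$ for each of the $m$ clauses, a node $x$ for each variable, and a node $e$ for each occurrence of a negated variable.

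The directed edges are $s\to c_1\to\dots\to c_m\to v$, together with edges into $v$ from $t$ and from every $x$ and $e$. The bidirected edges are

- $v\leftrightarrow s\leftrightarrow t$, and $s\leftrightarrow x\leftrightarrow t$ for every variable $x$;
- $c_j\leftrightarrow x$ if $x$ occurs unnegated in clause $j$;
- $c_j\leftrightarrow e\leftrightarrow x$ if $e$ is a negated occurrence of $x$ in clause $j$.

This graph is simple and acyclic. By the observation in Example 6, a split tree must have root $v$. It contains the only sibling $s$ of $v$, say $s\in P$, and condition 1 then puts every $c_j$ in $P$. Declare $x$ true if $x\in N$. A path from $c_j$ to $v$ as in condition 2 begins either with $c_j\leftrightarrow x$ and $x\in N$, or with $c_j\leftrightarrow e\leftrightarrow x$ and $x\in P$. In both cases clause $j$ is satisfied.

Conversely, take a satisfying assignment. Let $P$ consist of $s$, the clause nodes, and the false variables. Let $N$ consist of $t$, the true variables, and the nodes $e$ belonging to false variables. This is a split tree. ∎

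## 4. Confounded Cycles

Let $\mathcal C_n$ be the directed cycle $0\to1\to\dots\to n-1\to0$ with a bidirected edge between any two nonadjacent nodes.

**Proposition 8** *For $n\geq3$, the graph $\mathcal C_n$ is identifiable if and only if $n$ is odd or $n=4$.*

The negative part uses a perturbation argument that we need again in Section 5. Consider a directed cycle whose nodes are ordered along the cycle from a chosen first node. Let $v^-$ denote the predecessor of $v$, and let $\gamma_v$ be the weight of $v^-\to v$. Suppose that some pairs of distinct nodes are declared *tight*. These will be the pairs without a bidirected edge. For a vector $d$ and a symmetric matrix $\Psi$, put

$$E_{vw}(d,\Psi)=d_v\sum_{l\leq v^-}\Psi_{lw}+d_w\sum_{l\leq w^-}\Psi_{lv}.\tag{4}$$

**Definition 9 (Seed)** *A* seed *is a positive definite matrix $\Psi^0$ that vanishes on the tight pairs and for which there is a vector $d^0\neq0$ with the following properties. The functions $E_{vw}$ of the tight pairs vanish at $(d^0,\Psi^0)$, and their gradients with respect to $d$ and the diagonal of $\Psi$ are linearly independent there.*

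**Lemma 10** *Let $\Psi^0$ be a seed. For every small $\eta>0$, there are distinct positive weight vectors $\gamma,\gamma'$ and positive definite matrices $\Psi,\Psi'$ such that*

1. *$(\gamma,\Psi)$ and $(\gamma',\Psi')$ give the same matrix in (2);*
2. *$\Psi$ and $\Psi'$ vanish on tight pairs, and their other off-diagonal entries are $\Psi^0_{vw}+\eta+O(\eta^2)$;*
3. *as $\eta\to0$, we have $\gamma,\gamma'\to(0,1,\dots,1)$ and $\Psi,\Psi'\to\Psi^0$.*

## 5. Graphs with One Directed Cycle

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. It contains NP, and real solvability of systems of integer polynomial equations is complete for it (Schaefer and Štefankovič, 2017). The complementary class is $\forall\mathbb R$.

**Theorem 11** *From a finite system $F$ of polynomial equations with integer coefficients, one can compute in polynomial time a simple DMG $\mathcal G_F$ with exactly one directed cycle and the following properties.*

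*(a) If (2) has two solutions in $\mathbb P(\mathcal G_F)$, then $F$ has a solution in the field generated by the entries of $\Sigma$.*

*(b) If $F$ has a real solution, then there are two Hawkes processes with latent projection exactly $\mathcal G_F$, equal observed mean intensities, equal $\Sigma$, and different $\Gamma$.*

*Deciding identifiability is $\forall\mathbb R$-complete, even for simple DMGs with exactly one directed cycle.*

In (b) every edge has a positive parameter, so the hardness does not depend on allowing edges to vanish.

The graph consists of an acyclic part that stores a candidate solution of $F$, and a cycle downstream of it. The acyclic part is always identified. If one node on the cycle moves, then a whole chain of nodes must move, and certain pairs tend to move in opposite directions. These pairs form triangles. Each triangle can be resolved only through confounding with the acyclic part, and this confounding enforces one equation.

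### 5.1. The Construction

**Normal Form** By naming intermediate results, turn $F$ into equations of degree at most two with coefficients $\pm1$. Replace each unknown by a difference of two new unknowns, move negative terms to the other side, and add one to both sides. Give a new name to each occurrence of a monomial. We obtain a system in unknowns $x_1,\dots,x_n$ whose equations have the form

$$x(A)\,x(B)=x(A')\,x(B').\tag{5}$$

Here $x_0=1$, the sets are nonempty subsets of $\{0,\dots,n\}$, and $x(A)=\sum_{i\in A}x_i$. We include the trivial equations $x_ix_0=x_0x_i$. Any solution of this system gives a solution of $F$ in the same field. If $F$ has a real solution, then this system has a positive one.

**The Acyclic Part** Let $W$ consist of the nodes in

$$s\to p_i\to o\to q_i\to t,\qquad s\to r_e\to t,\qquad s\leftrightarrow z\leftrightarrow t,$$

with these edges. Here $i$ ranges over $\{0,\dots,n,*\}$ and $e$ ranges over the equations. An equation $e$ of the form (5) contributes two *test sets*,

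$$\{s,o,r_e\}\cup p_A\cup q_B\qquad\text{and}\qquad\{s,o,r_e\}\cup p_{A'}\cup q_{B'},$$

where $p_A=\{p_i:i\in A\}$ and similarly for $q_B$. We add the test sets $\{s,o,p_0,q_*\}$ and $\{s,o,p_*,q_0\}$, and enumerate all of them as $S_1,\dots,S_m$.

Given weights on the directed edges, let $\pi_w(S)$ be the sum, over directed paths from $w$ to $t$ within $S\cup\{t\}$, of the product of the weights along the path. Put $\alpha_i=\Gamma_{op_i}\Gamma_{p_is}$ and $\beta_i=\Gamma_{tq_i}\Gamma_{q_io}$.

**Lemma 12** *If $\pi_s(S_1)=\dots=\pi_s(S_m)\neq0$, then $x_i=\alpha_i/\alpha_0$ solves the system (5). If the system has a positive solution, then there are positive weights with $\pi_s(S_j)=1$ for all $j$.*

**Proof** The two added test sets give $\alpha_0\beta_*\neq0$ and $\alpha_*\beta_0\neq0$. The test sets of an equation share the path through $r_e$, so they give $\alpha(A)\beta(B)=\alpha(A')\beta(B')$. The trivial equations give $\beta_i/\beta_0=\alpha_i/\alpha_0$, and the first claim follows.

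For the second claim, take $\alpha_i=\beta_i=\tau x_i$ and $\alpha_*=\beta_*=1/\tau$. Give the path through $r_e$ the weight $1-\tau^2x(A)x(B)$, which is positive for small $\tau>0$. ∎

**The Cycle** Let $k=2m\geq4$, and let $Z$ consist of the nodes of the cycle

$$b_0\to a_1\to b_1\to a_2\to\dots\to b_{k-1}\to a_k\to c\to b_0,$$

ordered from $b_0$. The tight pairs are the pairs adjacent on the cycle, the pairs $\{a_i,a_{i+1}\}$ for $1\leq i<k$, and $\{a_k,a_1\}$. Every other pair in $Z$ is joined by a bidirected edge.

It remains to join $W$ to $Z$. Use each test set twice by putting $T_{2j-2}=T_{2j-1}=S_j$. Let $\partial T_i$ consist of $z$ and the nodes in $W\setminus T_i$ that have a child in $T_i\cup\{t\}$. For $0\leq i<k$, add the edges

$$w\leftrightarrow b_i\quad(w\in T_i),\qquad w\to a_{i+1}\quad(w\in\partial T_i).$$

Finally, add $t\to v$ for all $v\in Z$. This defines $\mathcal G_F$. It is simple, and $Z$ is its only directed cycle.

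### 5.2. From Two Solutions to a Solution of the System

**Proof** [Theorem 11(a)] Take two distinct solutions, with the notation of Section 2.3.

No node in $W$ has a parent outside $W$, so both solutions restrict to solutions for $\Sigma_{WW}$. The graph induced on $W$ has no split tree, since no node is joined to one of its parents by a bidirected path in $W$. By Theorem 5, all nodes in $W$ are fixed.

Let $\mathcal W$ be the span of $(X_w)_{w\in W}$, which is also the span of $(\varepsilon_w)_{w\in W}$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and write $\tilde x=x-\Pi x$. Call $v\in Z$ *plain* if both $\varepsilon_v$ and $\varepsilon'_v$ are orthogonal to $\mathcal W$. The nodes $a_i$ and $c$ are plain.

For $v\in Z$, put $\gamma_v=\Gamma_{vv^-}$, $\gamma'_v=\Gamma'_{vv^-}$, and $d_v=\gamma_v-\gamma'_v$. Then $\zeta_v\in d_vX_{v^-}+\mathcal W$.

*Step 1: a node $v\in Z$ moves if and only if $d_v\neq0$.* If $d_v\neq0$, then clearly $v$ moves. Suppose that $d_v=0$. If $v$ is plain, then $\zeta_v$ lies in $\mathcal W$ and is orthogonal to it, so it is zero. If $v=b_i$, then $\zeta_v$ is a multiple of $X_t$ and is orthogonal to $\varepsilon_t$ by (3). It is zero by Lemma 3.

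*Step 2: let $\{v,w\}$ be tight, with $v$ moving and $w$ plain, and suppose that $R_{v^-w}>0$ or $R'_{v^-w}>0$. Then $w$ moves. If $v$ is also plain, then $d_vd_w<0$.* By symmetry, assume that $R_{v^-w}>0$. Then $\langle\zeta_v,\varepsilon_w\rangle=d_v\langle X_{v^-},\varepsilon_w\rangle$ is nonzero and has the sign of $d_v$. By (3), $\langle\zeta_w,\varepsilon'_v\rangle$ has the opposite sign, so $w$ moves. If $v$ is plain, this last quantity equals $d_w\langle X_{w^-},\varepsilon'_v\rangle$, and the second factor is nonnegative.

*Step 3: if $v$ is plain and moves, then*

$$\tilde X_v,\tilde X_{v^-}\in\operatorname{span}\{\varepsilon_v,\varepsilon'_v\},\qquad\Pi X_v,\Pi X_{v^-}\in\operatorname{span}\{X_w:w\in\operatorname{pa}(v)\cap W\}.$$

Projecting the definition of $\varepsilon_v$ gives $\varepsilon_v=\tilde X_v-\gamma_v\tilde X_{v^-}$ and $\Pi X_v-\gamma_v\Pi X_{v^-}=\sum_{w\in W}\Gamma_{vw}X_w$. The corresponding equations hold for the second solution, and $\gamma_v\neq\gamma'_v$.

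*Step 4: the nodes $a_1,\dots,a_k$ and $b_1,\dots,b_{k-1}$ all move.* Write $v\Rightarrow w$ for the statement that $w$ moves if $v$ does. Step 2 with $w=v^-$ gives

$$b_0\Rightarrow c\Rightarrow a_k,\qquad b_i\Rightarrow a_i\quad(i\geq1).$$

Suppose that $a_{i+1}$ moves while $b=b_i$ is fixed. Then $\varepsilon_b=\varepsilon'_b$ is orthogonal to both $\varepsilon_{a_{i+1}}$ and $\varepsilon'_{a_{i+1}}$. By Step 3, it is orthogonal to $\tilde X_b=\tilde\varepsilon_b+\gamma_b\tilde X_{b^-}$. Since $\varepsilon_b\notin\mathcal W$,

$$\gamma_b\langle\tilde X_{b^-},\varepsilon_b\rangle=-\|\tilde\varepsilon_b\|^2<0.\tag{6}$$

Thus $\gamma_b>0$. Moreover, $b^-$ is fixed, since otherwise Step 3 would make $\tilde X_{b^-}$ orthogonal to $\varepsilon_b$.

If $i\geq1$, then $b^-=a_i$ and $R_{ba_i}>0$, which contradicts Step 2 for $(v,w)=(a_{i+1},a_i)$. Hence $a_{i+1}\Rightarrow b_i$ for $i\geq1$.

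If $i=0$, then $\tilde X_c=\varepsilon_c+\gamma_c\tilde X_{a_k}$ and $\varepsilon_c\perp\varepsilon_b$, so (6) gives $\gamma_c>0$. Then $R_{b_0a_k}>0$, and $a_k$ moves by Step 2 for $(v,w)=(a_1,a_k)$. Since also $b_0\Rightarrow a_k$, we have $a_1\Rightarrow a_k$ whether or not $b_0$ moves.

Some node in $Z$ moves. The implications lead from that node to $a_k$, and from $a_k$ to all the stated nodes.

*Step 5: none of $b_1,\dots,b_{k-1}$ is plain.* Since $b_i$ moves, $\gamma_{b_i}>0$ or $\gamma'_{b_i}>0$. If $b_i$ were plain, Step 2 would therefore apply to each of $(b_i,a_i)$, $(a_{i+1},b_i)$, and $(a_{i+1},a_i)$. The three numbers $d_{a_i},d_{b_i},d_{a_{i+1}}$ would have pairwise opposite signs, which is impossible.

*Step 6: the path sums agree.* Fix $j$, and let $i=2j-1$ and $S=S_j=T_{i-1}=T_i$. By Step 5, one of $\Pi\varepsilon_{b_i}$ and $\Pi\varepsilon'_{b_i}$ is nonzero. Call it $g$, and write $g=\sum_{w\in W}y_w\varepsilon_w$.

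The vector $g$ is a linear combination of $\Pi X_{b_i}$, $\Pi X_{a_i}$, and $X_t$. Neither $a_i$ nor $a_{i+1}$ has a parent in $S$. By Step 3, $g$ therefore lies in the span of $(X_w)_{w\in W\setminus S}$. Also, $b_i$ has no sibling in $W\setminus S$. These two facts say that

$$y_w=\sum_{u\in W}\Gamma_{uw}y_u\quad(w\in S),\qquad(\Omega_{WW}y)_w=0\quad(w\in W\setminus S).$$

The second set of equations gives $y_w=0$ outside $S\cup\{z,t\}$. Its equations at $z$ and $t$ have a positive definite coefficient matrix in $(y_z,y_t)$. They give $(y_z,y_t)=y_s(\kappa',\kappa)$, with constants that depend only on $\Omega_{WW}$ and not on $j$. The first set of equations now gives $y_w=\pi_w(S)y_t$ for $w\in S$. As $y\neq0$, we must have $y_s\neq0$, and so $\kappa\,\pi_s(S_j)=1$.

By Lemma 12, $x_i=\alpha_i/\alpha_0$ solves (5). The nodes $p_i$ and $o$ have no siblings in $W$, so their rows of $\Gamma$ are regression coefficients on their parents. Hence each $\alpha_i$ lies in the field generated by the entries of $\Sigma$. ∎

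### 5.3. From a Solution of the System to Two Processes

**Lemma 13** *The cycle $Z$ has a seed $\Psi^0$ whose off-diagonal support is a tree, with $\Psi^0_{b_0b_i}=\Psi^0_{b_ib_0}=-1$ for $1\leq i<k$ and all other entries nonnegative.*

**Proof** [Theorem 11(b)] We construct vectors $X_v$ and two systems of residuals for them. The construction uses a large constant $L\geq1$ and a small constant $\eta>0$, chosen in that order. Put $\ell_{b_0}=L$, put $\ell_{b_i}=1/L$ for $i\geq1$, and put $\ell_v=0$ for the other nodes in $Z$.

*The acyclic part.* Use the positive weights of Lemma 12. Give $(\varepsilon_s,\varepsilon_z,\varepsilon_t)$ the Gram matrix

$$M=\begin{pmatrix}2&1&0\\1&2&1\\0&1&1\end{pmatrix},\qquad\text{for which}\quad M\begin{pmatrix}1\\-1\\1\end{pmatrix}=\begin{pmatrix}1\\0\\0\end{pmatrix}.$$

Let the other $\varepsilon_w$, $w\in W$, have norm $\eta$ and be orthogonal to these three and to one another. This determines $(X_w)_{w\in W}$. Define

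$$g_{b_i}=\ell_{b_i}\Big(\varepsilon_t-\varepsilon_z+\sum_{w\in T_i}\pi_w(T_i)\,\varepsilon_w\Big),$$

and $g_v=0$ for the other nodes in $Z$. Since $\pi_s(T_i)=1$, we have, for $w\in W$,

$$\langle g_{b_i},\varepsilon_w\rangle=\begin{cases}\ell_{b_i},&w=s,\\ \ell_{b_i}\eta^2\pi_w(T_i),&w\in T_i\setminus\{s\},\\0,&w\notin T_i.\end{cases}\tag{7}$$

Likewise, $\langle g_u,g_v\rangle=\ell_u\ell_v+O(\eta^2)$ for $u,v\in Z$.

Expand $g_{b_i}$ in the vectors $X_w$. The coefficients on $T_i$ vanish by the recursion for path sums. Since $\pi_w(T_i)>0$ on $T_i$, we obtain

$$g_{b_i}=\ell_{b_i}X_t-h_{b_i},$$

where $h_{b_i}$ is a combination of $(X_w)_{w\in\partial T_i}$ with strictly positive coefficients. Put $h_v=0$ for the other nodes in $Z$.

*The cycle.* Apply Lemma 10 to the seed of Lemma 13. Let $(\tilde X_v)_{v\in Z}$ be orthogonal to $(X_w)_{w\in W}$, with Gram matrix equal to the common matrix (2) of $(\gamma,\Psi)$ and $(\gamma',\Psi')$. Let $\nu(v)\in\{1,\dots,2k+1\}$ be the position of $v$ on the cycle. Define

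$$X_v=\tilde X_v+g_v+2L\nu(v)X_t,\qquad\varepsilon_v=\tilde X_v-\gamma_v\tilde X_{v^-}+g_v,$$

and define $\varepsilon'_v$ in the same way using $\gamma'$. Substitution gives

$$X_v=\gamma_vX_{v^-}+\gamma_vh_{v^-}+\big[2L\big(\nu(v)-\gamma_v\nu(v^-)\big)-\gamma_v\ell_{v^-}\big]X_t+\varepsilon_v,$$

and the same identity with primes. As $\eta\to0$, the bracket tends to a limit of at least $L$, and the product of the cycle weights tends to zero. For small $\eta$, these equations therefore define distinct matrices $\Gamma,\Gamma'$ with spectral radius below one. Their entries are positive on the directed edges of $\mathcal G_F$ and zero elsewhere.

Let $\Omega,\Omega'$ be the Gram matrices of the two systems of residuals, which agree on $W$. Their entries between $W$ and the nodes $b_i$ are given by (7), and the other entries between $W$ and $Z$ are zero. For $u,v\in Z$,

$$\Omega_{uv}=\Psi_{uv}+\langle g_u,g_v\rangle.$$

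This is zero for a tight pair, since such a pair contains at most one node $b_i$. For any other pair of distinct nodes, it equals $\Psi^0_{uv}+\ell_u\ell_v+\eta+O(\eta^2)$. This is positive because $\ell_{b_0}\ell_{b_i}=1$ for $i\geq1$. The same holds for $\Omega'$. We have thus found two solutions of (2) in $\mathbb P(\mathcal G_F)$ that are positive on every edge.

*Dominance.* Divide $\varepsilon_w$ by $\eta$ for $w\in W\setminus\{s,z,t\}$, and let $\eta\to0$. The rescaled $\Omega$ and $\Omega'$ both converge to the direct sum of an identity matrix and

$$\Omega^0=\begin{pmatrix}M&e_s\ell^T\\\ell e_s^T&\Psi^0+\ell\ell^T\end{pmatrix}.$$

The matrix $\overline M$ is positive definite, and $(\overline M^{\,-1})_{ss}=1$. Its Schur complement in $\overline{\Omega^0}$ is therefore $\overline{\Psi^0+\ell\ell^T}-\ell\ell^T$. This equals $\overline{\Psi^0}$, except that the entries at $(b_i,b_j)$ for distinct $i,j\geq1$ are $-2/L^2$ instead of zero.

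The seed is dominant because its support is a tree. Hence $\Omega^0$ is dominant for large $L$, and then $\Omega$ and $\Omega'$ are dominant for small $\eta$. Lemma 2 gives the two processes. ∎

### 5.4. Consequences

**Proof** [Theorem 11, completeness] Parts (a) and (b) show that $\mathcal G_F$ is identifiable exactly when $F$ has no real solution. This proves hardness.

By Lemma 2, a DMG fails to be identifiable exactly when there are $\Sigma$ and two distinct points of $\mathbb P(\mathcal G)$ that each satisfy

$$(I-\Gamma)\Sigma(I-\Gamma)^T=\Omega=\Delta+AA^T$$

for some positive diagonal $\Delta$ and some $A\geq0$. By Carathéodory's theorem, $|O|^2$ columns suffice for $A$. For $\Gamma\geq0$, the condition $\rho(\Gamma)<1$ is equivalent to $\Gamma x<x$ for some $x>0$. This gives an existential sentence of polynomial size. For uniqueness on all of $\mathbb P(\mathcal G)$, require $\Omega\geq0$ in place of $A\geq0$. ∎

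Suppose that nonidentifiability could always be certified by a polynomial-size object that is checkable in polynomial time, as a split tree is in the acyclic case. Theorem 11 would then give $\mathrm{NP}=\exists\mathbb R$. The theorem also has a consequence that needs no complexity assumption.

**Corollary 14** *For every $r\geq1$, there is a nonidentifiable simple DMG with $O(r)$ nodes and one directed cycle with the following property. Whenever (2) has two solutions in $\mathbb P(\mathcal G)$, the entries of $\Sigma$ generate a field of degree at least $2^r$ over $\mathbb Q$. In particular, (2) has at most one solution for every rational $\Sigma$.*

**Proof** Apply Theorem 11 to $x_1^2=2$ and $x_{i+1}^2=x_i$ for $1\leq i<r$. The graph has $O(r)$ nodes. In any solution, $x_r$ is a root of the irreducible polynomial $x^{2^r}-2$. ∎

## 6. Conclusion

Nonnegativity and stability enlarge the class of graphs that are globally identifiable from the integrated covariance, but they also make that class much harder to describe. In acyclic graphs, split trees are the only obstruction, and finding one is NP-complete. With a single directed cycle, an obstruction can encode an arbitrary system of polynomial equations. Failure of identification can then be invisible at every rational covariance matrix.

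Our lower bounds concern global identification of the whole matrix of normalized effects from the mean intensities and the integrated covariance. They do not address generic identification, or identification from time-resolved or higher-order statistics.

## Appendix A. Proofs

**Proof** [Lemma 10] Let $\gamma=(\eta,1,\dots,1)$, let $R=(I-\Gamma)^{-1}$ be the corresponding matrix for the cycle, and put $Y_{vw}=d_vR_{v^-w}$. Let $\Psi$ vanish on tight pairs, have entries $\Psi^0_{vw}+\eta$ on the other pairs of distinct nodes, and have a variable diagonal.

Replacing $\gamma$ by $\gamma'=\gamma-\eta^2d$ multiplies $I-\Gamma$ on the left by $I+\eta^2Y$. The matrix (2) is therefore unchanged if $\Psi$ is replaced by

$$\Psi'=(I+\eta^2Y)\Psi(I+\eta^2Y)^T=\Psi+\eta^2\big(Y\Psi+\Psi Y^T+\eta^2Y\Psi Y^T\big).$$

We need the last parenthesis to vanish on tight pairs. These equations are smooth in $\eta$, $d$, and the diagonal of $\Psi$. At $\eta=0$, we have $R_{ul}=1$ for $l\leq u$ and $R_{ul}=0$ otherwise, so the equations reduce to $E_{vw}=0$. By the implicit function theorem, they have solutions for all small $\eta$ that converge to $(d^0,\Psi^0)$. The first entry of $\gamma'$ is $\eta+O(\eta^2)>0$. The remaining claims follow by continuity. ∎

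**Proof** [Proposition 8] Indices are taken modulo $n$. Suppose that there are two distinct solutions. Put $d_j=\Gamma_{j,j-1}-\Gamma'_{j,j-1}$, $C=R\Omega$, and $C'=R'\Omega'$. Equation (3) gives

$$d_{j+1}C_{jj}=-d_jC'_{j-1,j+1},\qquad d_{j+1}C'_{jj}=-d_jC_{j-1,j+1}.$$

Here $C,C'\geq0$, and their diagonals are positive. Hence $d_{j+1}\neq0$ implies $d_jd_{j+1}<0$. All $d_j$ are therefore nonzero and alternate in sign, so $n$ is even. Multiplying over $j$ gives

$$\prod_jC_{jj}=\prod_jC'_{j-2,j},\qquad\prod_jC'_{jj}=\prod_jC_{j-2,j}.\tag{8}$$

Let $n=4$ and $J=\{j,j+2\}$. Then $C_{JJ}=R_{JJ}\Omega_{JJ}$, and $\det R_{JJ}=1/(1-g)$, where $g<1$ is the product of the cycle weights. Thus $\det C_{JJ}>0$ for both choices of $J$. It follows that $\prod_jC_{jj}>\prod_jC_{j-2,j}$, and likewise for $C'$. This contradicts (8).

Now let $n\geq6$ be even, with the adjacent pairs tight. For small $\delta>0$, put $K=2^{n-2}n/(2n-3-\delta)$. Define a symmetric matrix $\Psi$ by

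$$\Psi_{00}=n,\qquad\Psi_{jj}=\Psi_{0j}=1\quad(2\leq j\leq n-2),\qquad\text{except that }\Psi_{03}=1-\delta,$$

$$\Psi_{11}=\delta/(K-1),\qquad\Psi_{13}=\Psi_{2,n-1}=\Psi_{n-1,n-1}=\delta,$$

with zeros elsewhere. Eliminating nodes $1$ and $n-1$ changes the remaining block by $O(\delta)$. Eliminating nodes $2,\dots,n-2$ then leaves $3+O(\delta)$. So $\Psi$ is positive definite. Its support is a tree, so it is also dominant.

With $C_{uw}=\sum_{l\leq u}\Psi_{lw}$, the functions (4) are $E_{j,j+1}=d_{j+1}C_{jj}+d_jC_{j-1,j+1}$. The ratio $C_{j-2,j}/C_{jj}$ equals $(2n-3-\delta)/n$ for $j=0$, equals $K$ for $j=1$, and equals $1/2$ otherwise. The product of these ratios is one and $n$ is even, so the equations have a solution with all $d_j\neq0$.

Consider a vanishing linear combination of the gradients. The variable $\Psi_{22}$ occurs only in $E_{23}$, so the coefficient of $E_{23}$ is zero. The variables $d_3,d_4,\dots$ then force the other coefficients to vanish in turn. Thus $\Psi$ is a nonnegative dominant seed, and Lemmas 10 and 2 show that $\mathcal C_n$ is not identifiable. ∎

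**Proof** [Lemma 13] Let $K=2^{k-2}$. For small $\delta>0$, define $\theta>1$ by $3k\theta^2=4k-3-(K-2)\delta$. Define a symmetric matrix $\Psi$ by

$$\begin{aligned}
&\Psi_{b_0b_0}=3k,\qquad\Psi_{b_ib_i}=2,\qquad\Psi_{b_0b_i}=-1&&(1\leq i<k),\\
&\Psi_{a_ia_i}=\Psi_{b_0a_i}=2&&(2\leq i<k),\\
&\Psi_{a_1a_1}=\delta,\qquad\Psi_{a_1a_3}=(K-1)\delta,\\
&\Psi_{b_0a_k}=\Psi_{a_3c}=\delta,\qquad\Psi_{a_ka_k}=\Psi_{cc}=(\theta-1)\delta,
\end{aligned}$$

except that $\Psi_{b_0a_3}=2-(K-1)\delta$, and with zeros elsewhere. The off-diagonal support is a tree that contains no tight pair, and column $b_0$ sums to $3k\theta^2$.

Eliminating $a_1$, $a_k$, and $c$ changes the remaining block by $O(\delta)$. Eliminating all other nodes except $b_0$ then leaves $3k-(k-1)/2-2(k-2)+O(\delta)>0$. So $\Psi$ is positive definite.

Put $\omega_i=2$ for $i<k$ and $\omega_k=\delta$. The functions (4) of the tight pairs are

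$$\begin{aligned}
E_{a_1b_1}&=\delta d_{b_1}-d_{a_1},&E_{a_1a_2}&=\delta d_{a_2}+2d_{a_1},\\
E_{a_ib_i}&=4d_{b_i}-d_{a_i},&E_{a_ia_{i+1}}&=4d_{a_{i+1}}+\omega_{i+1}d_{a_i}&&(2\leq i<k),\\
E_{b_ia_{i+1}}&=d_{a_{i+1}}+\omega_{i+1}d_{b_i}&&&&(1\leq i<k),\\
E_{a_ka_1}&=K\delta d_{a_k}+\delta d_{a_1},&E_{a_kc}&=\theta\delta d_c+\delta d_{a_k},\\
E_{cb_0}&=\theta\delta d_{b_0}+3k\theta^2d_c,&E_{b_0a_1}&=3kd_{a_1}+K\delta d_{b_0}.
\end{aligned}$$

Since $k$ is even, they all vanish at

$$d_{b_i}=(-\tfrac12)^{i-1},\qquad d_{a_{i+1}}=-\omega_{i+1}d_{b_i}\qquad(1\leq i<k),$$

$$d_{a_1}=\delta,\qquad d_c=\frac{\delta}{K\theta},\qquad d_{b_0}=-\frac{3k}{K}.$$

All entries of $d$ and all coefficients in the list of functions are nonzero.

Consider a vanishing linear combination of the gradients. We show that each function has coefficient zero.

1. For $i\geq1$, the variable $\Psi_{b_ib_i}$ occurs only in $E_{b_ia_{i+1}}$, which removes that function. The variable $d_{b_i}$ then removes $E_{a_ib_i}$.
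2. The variable $\Psi_{cc}$ occurs only in $E_{cb_0}$, which removes that function. The variables $d_c$ and $d_{b_0}$ then remove $E_{a_kc}$ and $E_{b_0a_1}$.
3. Only the functions of the ring $a_1,\dots,a_k$ remain. Among these, $\Psi_{a_2a_2}$ occurs only in $E_{a_2a_3}$, which removes that function. The variables $d_{a_3},\dots,d_{a_k},d_{a_1}$ remove the others in turn.

Hence $\Psi$ is a seed. ∎
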